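# Near-Optimal Structured Prediction with Linear Conditional Risk Models and an Inference Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structured prediction with a bounded loss and finite, input-dependent output spaces, when the conditional risk is within $\zeta$ of a linear function of $p$ joint input-output features. Given an exact oracle for linear inference, we estimate in polynomial time the differences in conditional risk between all pairs of outputs. From $m$ samples, the largest error over all pairs has truncated mean square $\tilde O(p/m+p^2\zeta^2)$, whatever the input distribution and the number of outputs. Minimizing the estimate gives expected excess risk $\tilde O(\sqrt{p/m}+p\zeta)$. Up to logarithms, the first term is necessary already in binary classification, and the second is necessary for learners that make polynomially many black-box queries, when $p\gtrsim\log m$. The estimator is a least squares fit whose design adapts to the labels. Under the same conditions, black-box learners without such adaptation need nearly $p^2$ samples.

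## 1. Introduction

A parser chooses among the trees over a sentence, a search engine among the orderings of the documents it has retrieved, and a hierarchical classifier among the label sets that a taxonomy allows. The feasible outputs are exponentially many and may change with the input. Learning is possible because outputs share parameters through a joint feature map $\phi(x,y)\in\mathbb R^p$. Prediction is possible because a combinatorial algorithm can minimize linear functions of these features.

Goh & Jaillet (2016) proposed to model the *conditional risk* $R(y|x)=\mathbb E[\ell(y,Y)\mid X=x]$ directly. Their framework, estimated conditional risk minimization (ECRM), fits $R$ by regularized least squares and predicts a minimizer of the fit. They gave conditions for exact inference and outlined a version with joint features. They left other estimators and input-dependent outputs for future work.

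The statistical difficulty is that least squares controls an average error over outputs, while inference can select the output with the largest error. Each label reveals the loss of every output, but these observations are correlated in an unknown way.

For a well-specified linear model, two general remedies are known. Exhaustive search over a net of parameters reaches excess risk $\varepsilon$ with $\tilde O(p/\varepsilon^2)$ samples, in exponential time. Linear contextual bandit algorithms run in polynomial time given an inference oracle, but their guarantees require at least $p^2/\varepsilon^2$ samples. This leaves two questions:

1. *When inference is tractable, can the conditional risk be estimated efficiently, uniformly over the outputs, at the rate $p/m$ of a single scalar regression?*
2. *What does computational efficiency cost in this problem?*

The answer to the first question is yes, up to logarithmic factors, for every bounded loss whose conditional risk is linear in the features. We construct a least squares estimator that uses inference to decide which outputs to regress on (Section 2). It runs in polynomial time given the oracle (Section 3). Its error bound involves no norm of the features or parameters, and no measure of the size of the output space (Section 4).

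For the second question, we prove matching lower bounds in the black-box model (Section 4). Up to logarithms, efficiency costs nothing in sample size, and it multiplies the approximation error by $p$. We close with a comparison to plain least squares in additive models (Section 5).

## 2. Conditional Risk Estimation with Adaptive Probes

### 2.1 Preliminaries

Each input $x$ has a finite nonempty output space $\mathcal Y(x)$, and the loss $\ell$ takes values in $[0,1]$. The samples $(x^{(i)},y^{(i)})$, $i=1,\dots,m$, are i.i.d. We assume that for some unknown $\theta^*\in\mathbb R^p$, $\zeta\ge0$ and function $R_0$,

$$
\big|R(y|x)-R_0(x)-\langle\theta^*,\phi(x,y)\rangle\big|\le\zeta\qquad\text{for all }x\text{ and }y\in\mathcal Y(x).\tag{1}
$$

The learner uses two kinds of queries.

1. **Inference:** given $x$ and any $u\in\mathbb R^p$, obtain a minimizer of $\langle u,\phi(x,y)\rangle$ over $\mathcal Y(x)$, together with its feature vector.
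2. **Loss evaluation:** given $i$ and $y\in\mathcal Y(x^{(i)})$, obtain $\ell(y,y^{(i)})$.

Running time counts queries, real arithmetic operations and random draws. The notation $\tilde O$ hides logarithmic factors, and all constants in $O(\cdot)$ are absolute.

Let $D_x=\{\phi(x,y)-\phi(x,y'):y,y'\in\mathcal Y(x)\}$. For $u\in\mathbb R^p$ and $V\succeq0$, define

$$
\|u\|_x=\max_{d\in D_x}\langle u,d\rangle,\qquad \omega_x(V)=\mathbb E\|V^{1/2}g\|_x,\quad g\sim N(0,\mathrm{Id}).
$$

Thus $\|\hat\theta-\theta^*\|_x$ is the largest error that $\hat\theta$ makes in comparing two outputs at $x$. The *width* $\omega_x(V)$ is its expectation when $\hat\theta-\theta^*\sim N(0,V)$. Two inference calls give $\|u\|_x$ and a pair of outputs attaining it. In these subscripts we abbreviate $x^{(i)}$ to $i$.

### 2.2 Training

Set

$$
n=\lfloor m/2\rfloor,\quad L=\lceil\log_2m\rceil,\quad J=3pL,\quad T=4L^2,\quad b=\lfloor n/(4T)\rfloor,\quad \tau=60L\sqrt{J/b}.
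$$

We suppose that $m\ge C_0pL^3$ for a large absolute constant $C_0$, and otherwise return $\hat\theta=0$.

**Normalization.** The inputs with $i>n$ serve only to choose coordinates. Let $r$ be the dimension of the span of $\bigcup_{i>n}D_i$. Using $O(p^2\log 2p)$ linear optimizations over this union, we can find $r$ of its elements that represent every element with coefficients in $[-2,2]$ (Awerbuch & Kleinberg, 2008). Change coordinates so that they become the first $r$ unit vectors.

Call $x$ *covered* if $D_x\subseteq[-2p,2p]^r\times\{0\}^{p-r}$, which takes $2p$ inference calls to check. During training, the output space of an uncovered input is replaced by one of its elements.

**Probes.** We maintain a pool $I\subseteq\{1,\dots,n\}$ of unused samples, with scales $s_i\in(0,1]$. A *probe* is a vector $u\in\mathbb R^p$. Put

$$
f(u)=\Big(\tau^2+\frac1n\sum_{i\in I}s_i^2\|u\|_i^2\Big)^{1/2},\qquad \alpha_i(u)=\frac{s_i\|u\|_i}{f(u)}.
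$$

Let $(y_i^+,y_i^-)$ attain $\|u\|_i$. The probe assigns to sample $i$ a regressor and a response,

$$
z_i(u)=s_i\alpha_i(u)\big[\phi(x^{(i)},y_i^+)-\phi(x^{(i)},y_i^-)\big],\qquad
a_i(u)=s_i\alpha_i(u)\big[\ell(y_i^+,y^{(i)})-\ell(y_i^-,y^{(i)})\big].
$$

Write $z(u)=\frac1n\sum_{i\in I}z_i(u)$. By Cauchy–Schwarz, $f(v)\ge\tau^2/f(u)+\langle z(u),v\rangle$ for all $v$, with equality at $v=u$. Hence $f$ is convex and $z(u)$ is a subgradient at $u$.

**Rounds.** Start with $V=V_0=9p\,\mathrm{Id}$ and $I=\{1,\dots,n\}$, and run $4L$ *phases*. At the start of a phase, estimate each $\omega_i(V)$ by the mean $\hat\omega_i$ of $m$ independent draws, and set $s_i=1/\max\{1,\frac32\hat\omega_i\}$. Then run the following *round* for each $k=p,\,p/2,\dots,p/2^{L-1}$.

1. **Exploration.** Set $\lambda^2=2L\tau^2/k$ and $P=V$. Draw $m^2$ probes from $N(0,P)$. If some probe satisfies $z(u)^TPz(u)>\lambda^2$, keep one such probe, add $z(u)z(u)^T/\lambda^2$ to $P^{-1}$, and draw again. Stop when no probe does, or when $J$ probes have been kept.

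2. **Measurement.** Draw disjoint uniformly random batches $A,B\subseteq I$, each of size $b$. Let $a_i$ be the vector of responses of sample $i$ to the kept probes. Let $Z$ have one row $\frac1b\sum_{i\in B}z_i(u)^T$ for each kept probe, and set
$$
\bar a=\frac1b\sum_{i\in B}a_i,\qquad S=\mathrm{Id}+\frac1b\sum_{i\in A}a_ia_i^T .
$$

3. **Update.** Add $bZ^TS^{-1}Z$ to $V^{-1}$, and remove $A\cup B$ from $I$.

A round that keeps no probe leaves $V$ unchanged. There are $T$ rounds, indexed by $t$, and $V_T$ denotes the final matrix. The estimator solves a regularized least squares problem:

$$
\hat\theta=\arg\min_\theta\ \sum_{t=1}^Tb\,(\bar a_t-Z_t\theta)^TS_t^{-1}(\bar a_t-Z_t\theta)+\frac{\|\theta\|_2^2}{9p}
=V_T\sum_{t=1}^TbZ_t^TS_t^{-1}\bar a_t.\tag{2}
$$

The labels in the batches $A_t$ determine the weights and steer later exploration. The labels in the batches $B_t$ enter only through the vectors $\bar a_t$ in (2).

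### 2.3 Prediction

A prediction takes one inference call, $\hat h(x)\in\arg\min_{y\in\mathcal Y(x)}\langle\hat\theta,\phi(x,y)\rangle$. For any $y\in\mathcal Y(x)$, assumption (1) and the optimality of $\hat h(x)$ give
$$
R(\hat h(x)|x)-R(y|x)\le\langle\theta^*-\hat\theta,\phi(x,\hat h(x))-\phi(x,y)\rangle+2\zeta .
$$
Since risks lie in $[0,1]$,

$$
R(\hat h(x)|x)-\min_{y\in\mathcal Y(x)}R(y|x)\le\min\{1,\|\hat\theta-\theta^*\|_x\}+2\zeta.\tag{3}
$$

The *excess risk* is the mean of the left side over $x$. The same right side applies if both minimizations are restricted to a subset of $\mathcal Y(x)$. Constraints can therefore be added after training.

### 2.4 Related Work

#### 2.4.1 Least Squares Methods

Ciliberto et al. (2020) analyze least squares structured prediction through Hilbert space embeddings of the loss. Their bounds contain an embedding constant, which can grow with the output size (Nowak-Vila et al., 2019). Hu et al. (2022) obtain fast rates for plug-in decisions with linear costs. We assume no structure of the loss beyond boundedness and (1).

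For noise-free labels generated by a linear predictor, Daniely & Shalev-Shwartz (2014) learn efficiently with a sample size nearly linear in $p$ and independent of the number of outputs. Their compression argument relies on the absence of noise.

#### 2.4.2 Optimal Design and Linear Bandits

When there is a single input, least squares on the optimal design of Kiefer & Wolfowitz (1960) already has squared uniform error $O(p/m)$. Computing that design is intractable in general. Zhu et al. (2022) use barycentric spanners in its place, and their regret bound converts to $\tilde O(p^3/\varepsilon^2)$ samples in our well-specified model. Hanna et al. (2023) and van Erven et al. (2025) average the feasible sets over inputs, as our function $f$ does. These algorithms observe one loss value per sample, a setting in which regret of order $p\sqrt m$ is unavoidable (Dani et al., 2008).

Several of our ingredients are known:

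- Gaussian probes come from Thompson sampling (Agrawal & Goyal, 2013) and width-based design (Katz-Samuels et al., 2020).
- Counting them by a determinant is standard (Abbasi-Yadkori et al., 2011).
- Estimating a weight matrix on a separate batch goes back to Altonji & Segal (1996).
- Our black-box lower bounds use the hidden-direction technique of Risteski & Li (2016) and Du et al. (2020), among others.

The main new step is Lemma A.3. It shows that few rounds of adaptation overcome arbitrary correlations between outputs, without any approximation to an optimal design.

## 3. Computational Properties

**Proposition 3.1.** *Training uses $O(m^4)$ inference calls, at most $6pL$ loss evaluations per label, and a number of other operations polynomial in $m$ and $p$.*

*Proof.* There are at most $TJ\le m$ exploration steps. Each draws $m^2$ probes, and a probe costs at most $2n$ inference calls. Normalization and the scales need $O(mp^2\log2p+m^2L)$ calls. Each label is used in at most one round, at no more than $2J$ outputs. The remaining work is linear algebra in dimension at most $J$. ∎

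The size of the output space affects only the cost of a query.

#### Example 1: Hierarchical Multilabel Classification

Let $\mathcal Y(x)$ consist of the binary label vectors that respect a directed acyclic graph, which may depend on $x$. Let $\phi(x,y)=\sum_jy_j\phi_j(x)$. The constraints are totally unimodular (Goh & Jaillet, 2016), so inference is a linear program.

#### Example 2: Ranking

Let $\mathcal Y(x)$ consist of the orderings $\sigma$ of the items associated with $x$, and let $\phi(x,\sigma)=\sum_j\phi_{j,\sigma(j)}(x)$. Inference is an assignment problem.

In both examples the loss is only evaluated and never optimized. It may be any efficiently computable function with values in $[0,1]$.

## 4. Statistical Properties

Our main result bounds the largest estimation error over all pairs of outputs at a new input.

**Theorem 4.1.** *Suppose that $\ell$ takes values in $[0,1]$ and that (1) holds. There is an absolute constant $C$ such that, for all $m\ge2$,*

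$$
\mathbb E\min\big\{1,\|\hat\theta-\theta^*\|_X^2\big\}\le\delta_m:=CL^{10}\Big(\frac pm+p^2\zeta^2\Big).
$$

*The expectation is over the training set, the random draws of the algorithm, and an independent input $X$.*

The algorithm does not need to know $\zeta$. If $R_0=0$, adding a dummy output with zero features and zero loss gives the same bound for the risk values themselves.

To see why the theorem holds, think of $V$ as a bound on the covariance of the estimator, and suppose that only $k$ directions are responsible for its large width. Random probes then produce long vectors $z(u)$, which exploration keeps. The responses to these probes may be strongly correlated, so measuring them need not remove all the variance. However, their second moment matrix has trace $O(J)$, and this leaves at most $k/2$ exceptional directions. After $L$ rounds none remain.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1:*

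1. *The expected excess risk of $\hat h$ is $O\big(L^5(\sqrt{p/m}+p\zeta)\big)$.*
2. *Let $\mathrm{gap}(x)$ be the smallest positive value of $R(y|x)-\min_{y'}R(y'|x)$, or $\infty$ if there is none. Suppose that $\zeta=0$ and, for some $M,\gamma>0$, that $\mathbb P(\mathrm{gap}(X)\le t)\le Mt^\gamma$ for all $t>0$. Then the expected excess risk is at most $(1+M)\,\delta_m^{(1+\gamma)/(2+\gamma)}$.*

We next show that the first bound cannot be improved beyond logarithms. A learner is *black-box* if it accesses the output spaces, features and losses only through the queries of Section 2.1. We count its queries over training and one prediction. It is *non-adaptive* if it chooses all its loss evaluations before seeing any of their values.

**Theorem 4.3.** *There is an absolute constant $c>0$ such that the following hold for all $m,p,q\ge1$. In parts 2 and 3, assume $p\ge32\ln(8q)$.*

1. *Every learner has expected excess risk at least $c\min\{1,\sqrt{p/m}\}$ on some instance with $\zeta=0$.*
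2. *For each $\zeta>0$, every black-box learner with at most $q$ queries has expected excess risk at least $c\min\{1,p\zeta/\ln(8q)\}$ on some instance satisfying (1).*
3. *Every non-adaptive black-box learner with at most $q$ queries has expected excess risk at least $c\min\{1,p/(\sqrt m\ln(8q))\}$ on some instance with $\zeta=0$.*

Thus, for a sufficiently large polynomial query budget and $p\gtrsim\log m$, the optimal excess risk is

$$
\min\big\{1,\ \sqrt{p/m}+p\zeta\big\}
$$

up to logarithmic factors. Part 3 shows that the use of labels to steer exploration is essential.

The factor $p$ in front of $\zeta$ is computational. By Lemma A.1 and (3), a net of $m^{O(p)}$ parameters contains one with expected excess risk $2\zeta+O(p/m)$. Choosing among them by empirical risk on the first $n$ samples gives $O(\sqrt{pL/m}+\zeta)$, in exponential time.

## 5. Additive Models of Conditional Risk

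Goh & Jaillet (2016, Section 5) fit additive models by summing squared errors over all parts of the output. When such a model has finitely many features, Theorem 4.1 applies to it. The following example shows what is gained over equal weighting.

Let $d$ be even, and let the outputs be the unit vectors $e_1,\dots,e_{d+2}$. The label is a cost vector $y'$, and $\ell(y,y')=\sum_jy_jy'_j$. Take $\phi(x,e_j)=(1,\gamma_j)$, where the first $d$ values $\gamma_j$ are $\pm d^{-1/2}$, half with each sign, and the last two are $1$ and $-1$. Let $Y_j=(1+\xi\operatorname{sign}\gamma_j)/2$ for a single fair random sign $\xi$.

The model is exact, with $\theta^*=(1/2,0)$. Unregularized least squares over the parts returns the slope $\bar\xi(\sqrt d+2)/6$, where $\bar\xi$ is the sample mean of the signs. Its mean squared uniform error is of order $d/m$, although there are only two parameters. Theorem 4.1 gives a truncated error of $\tilde O(1/m)$ for every $d$.

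## 6. Conclusions and Future Work

For bounded losses and well-specified linear models of conditional risk, exact inference suffices to learn in polynomial time with nearly the sample size of scalar regression. The resulting estimate is accurate for all outputs at once. In the black-box model, its dependence on both sample size and misspecification is optimal up to logarithms.

We have not optimized the logarithmic factors or the running time, and we make no claim about practical performance. Our analysis does not cover approximate inference or infinite-dimensional joint kernels. Both are natural next steps.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

The claim is trivial unless $m\ge C_0pL^3$ and $\zeta\le1$, so we assume both. Then throughout training,

$$
TJ\le m,\qquad |I|\ge n/2,\qquad \lambda^2\ge1/m,\qquad \tau^2=O(pL^5/m).
$$

We first show that $V_T$ has small width on the unused inputs. We then bound the actual error on those inputs by the width, and finally pass to a new input. We use three standard facts.

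**(F1)** For convex $F$, the quantity $\mathbb EF(U^{1/2}g)$ is nondecreasing in $U\succeq0$. This follows by adding an independent Gaussian and applying Jensen's inequality.

**(F2)** Since $D_x$ is symmetric, $\omega_x(V)\ge\mathbb E|\langle V^{1/2}g,d\rangle|$ for each $d\in D_x$. Hence $d^TVd\le2\omega_x(V)^2$, and $g\mapsto\|V^{1/2}g\|_x$ is $\sqrt2\,\omega_x(V)$-Lipschitz. By Gaussian concentration, it exceeds $(1+t)\omega_x(V)$ with probability at most $e^{-t^2/4}$. By the Poincaré inequality, its second moment is at most $3\omega_x(V)^2$.

**(F3)** Consider a finite list of $d_1\times d_2$ matrices $M_i$ with operator norms at most $K$. Suppose that the list averages of $M_iM_i^T$ and $M_i^TM_i$ have norm at most $\sigma^2$. With probability at least $1-(d_1+d_2)e^{-t}$, the mean of $b$ matrices sampled without replacement is within
$$
\sqrt{2\sigma^2t/b}+2Kt/b
$$
of the list average in operator norm. This is the matrix Bernstein inequality (Tropp, 2012), which holds without replacement by Gross & Nesme (2010).

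#### A.1.1 Normalization

**Lemma A.1.** *A new input is uncovered with probability at most $p/(n+1)$. For covered $x$, we have $\|u\|_x\le2p^{3/2}\|u\|_2$. Without changing $\langle\theta^*,d\rangle$ for any covered $x$ and $d\in D_x$, we may assume $\|\theta^*\|_2\le3\sqrt p$.*

*Proof.* Take the union of the sets $D_x$ over the $m-n$ normalization inputs and the new input. Consider the bases of its span that consist of its elements and have maximal volume. By Cramer's rule, each such basis represents every element with coefficients in $[-1,1]$.

Call an input essential if no such basis can be drawn from the other inputs. At most $p$ inputs are essential. By exchangeability, the new input is essential with probability at most $p/(n+1)$. If it is not essential, each of its vectors is a combination, with coefficients in $[-1,1]$, of at most $p$ vectors in $[-2,2]^r\times\{0\}^{p-r}$. It is therefore covered.

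The second claim follows from the definition of coverage. By (1), the first $r$ coordinates of $\theta^*$ have magnitude at most $1+2\zeta\le3$. The others can be set to zero. ∎

For the rest of the proof we condition on the normalization inputs and set $D_x=\{0\}$ for every uncovered $x$. This changes the quantity in the theorem by at most $p/(n+1)$.

#### A.1.2 A Good Event

Let $\mathcal G$ be the $\sigma$-field generated by the inputs, the random draws of the algorithm, and the labels in $\bigcup_tA_t$. All probes and all matrices $Z_t,S_t,V_t$ are $\mathcal G$-measurable. The batches are chosen independently of the data. Given $\mathcal G$, the labels in $\bigcup_tB_t$ are therefore independent, with their original conditional distributions.

Within a round, write $V$ and $V'$ for the matrices before and after the update, and $V^\circ$ for the matrix at the start of the phase. Put $q_i=\sum_{u\text{ kept}}\alpha_i(u)^2$, so that $\|a_i\|_2^2\le q_i$. Let $\kappa\ge0$ be the least number such that $\frac1b\sum_{i\in B_t}a_ia_i^T\preceq\kappa S_t$ for all $t$.

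**Lemma A.2.** *There is an event $\mathcal E\in\mathcal G$ of probability $1-O(1/m)$ on which every round satisfies the following.*

- (a) *$\frac12\le s_i\max\{1,\omega_i(V^\circ)\}\le1$ for all $i\in I$.*
- (b) *At the end of exploration, $\mathbb E_{u\sim N(0,P)}\,z(u)^TPz(u)\le3\lambda^2$.*
- (c) *$\sum_{u\text{ kept}}z(u)^TV'z(u)\le\tau^2$.*
- (d) *$\frac1b\sum_{i\in B}q_i\le3J$.*

*Moreover, $\mathbb E[\kappa\mathbf 1_{\mathcal E}]=O(1)$.*

*Proof.* We condition on all the data. We bound the failure probability of each step, given that the earlier steps succeeded.

*Scales.* By (F2) and Gaussian concentration for the mean of $m$ draws, $|\hat\omega_i-\omega_i(V^\circ)|\le\omega_i(V^\circ)/3$ except with probability $2e^{-m/36}$. This gives (a).

Since $P\preceq V\preceq V^\circ$ and $\frac1n\sum_{i\in I}\alpha_i(u)^2\le1$, property (a) and (F2) imply, for every $u$,

$$
z_i(u)^TVz_i(u)\le2\alpha_i(u)^2,\qquad z(u)^TPz(u)\le z(u)^TVz(u)\le2.\tag{4}
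$$

*Exploration.* Each kept probe at least doubles $\det P^{-1}$. After $j\le J$ probes, (4) gives
$$
2^j\le\det(V^{1/2}P^{-1}V^{1/2})\le(1+2j/\lambda^2)^p\le(1+2m^2)^p<2^J.
$$
The cap $J$ is thus never reached.

If a probe passes the test with probability more than $1/m$, then all $m^2$ draws fail it with probability at most $e^{-m}$. Outside these events, the final $P$ satisfies $\mathbb E\,z(u)^TPz(u)\le\lambda^2+2/m\le3\lambda^2$. This is (b).

By (a), (F1) and (F2), a sampled probe has $s_i\|u\|_i>6\sqrt L$ with probability at most $m^{-6}$. There are at most $m^4$ pairs of a probe and a sample, so we may assume that this never happens. As $f\ge\tau$, it follows that

$$
q_i\le Q:=\frac{36LJ}{\tau^2}=\frac b{100L}\qquad\text{for all }i\in I.\tag{5}
$$

*Batches.* We apply (F3) with $t=6L$, so that $Qt/b=0.06$. Each application below fails with probability $O(m^{-4})$.

First take $M_i=q_i$. The pool average is at most $2J$, and we can take $K=Q$ and $\sigma^2=2JQ$. The averages over $A$ and $B$ are therefore at most $3J$. This gives (d) and $\operatorname{tr}S\le4J$.

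Next let $M_i$ be the column vector that stacks $V^{1/2}z_i(u)$ over the kept probes. By (4), we can take $K=\sqrt{2Q}$ and $\sigma^2=4J$. Let $\bar Z$ have rows $(n/|I|)z(u)^T$, which are the pool averages of the regressors. Then
$$
\|(Z-\bar Z)V^{1/2}\|_F\le9\sqrt{JL/b}.
$$
The inequality $V'^{-1}\succeq bZ^TS^{-1}Z$ implies $ZV'Z^T\preceq S/b$. Since $V'\preceq V$ and $n\ge|I|$,
$$
\Big(\sum_{u\text{ kept}}z(u)^TV'z(u)\Big)^{1/2}\le\|\bar ZV'^{1/2}\|_F\le2\sqrt{J/b}+9\sqrt{JL/b}\le\tau .
$$
This is (c).

Let $\mathcal E$ be the event that all the steps so far succeed in every round. None of them involves a label in $\bigcup_tB_t$, so $\mathcal E\in\mathcal G$. A union bound gives its probability.

*The bound on $\kappa$.* Put $\bar S=\mathrm{Id}+\frac1{|I|}\sum_{i\in I}a_ia_i^T$ and $M_i=\bar S^{-1/2}a_ia_i^T\bar S^{-1/2}$. These matrices are positive semidefinite, with norm at most $Q$ and average at most $\mathrm{Id}$. So (F3) applies with $K=\sigma^2=Q$, and the deviation is at most $1/2$.

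Both $S$ and $\mathrm{Id}+\frac1b\sum_{i\in B}a_ia_i^T$ then lie between $\bar S/2$ and $3\bar S/2$. Hence $\mathbb P(\mathcal E\cap\{\kappa>3\})=O(m^{-3})$. On $\mathcal E$, (5) gives $\kappa\le Q\le m$, and the last claim follows. ∎

#### A.1.3 The Width of $V_T$

Let $I_T$ be the final pool.

**Lemma A.3.** *On $\mathcal E$,*
$$
\frac1n\sum_{i\in I_T}\min\{1,\omega_i(V_T)^2\}=O(L^4\tau^2)=O(pL^9/m).
$$

*Proof.* For the current function $f$, put $w(U)=\mathbb Ef(U^{1/2}g)$. For real $k\ge0$, define
$$
w_k(V)=\inf\{w(U):\ U\succeq0\text{ and }V-U\text{ has at most }k\text{ positive eigenvalues}\}.
$$
Taking $U=0$ gives $w_p(V)\le\tau$. For $k<1$, (F1) gives $w_k(V)=w(V)$. We show that a round with parameter $k$ satisfies

$$
w_{k/2}(V')\le\sqrt{1+1/L}\,\big(w_k(V)+\tau\sqrt{6L}\big).\tag{6}
$$

*Step 1: the effect of exploration.* Let $P$ be the matrix at the end of exploration, and let $U$ be feasible for $w_k(V)$. Since $P\preceq V$, the matrix $P-U$ also has at most $k$ positive eigenvalues. By Sylvester's law of inertia, $P^{-1/2}UP^{-1/2}$ has at most $k$ eigenvalues below $1$.

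Let $\Pi$ be the orthogonal projection onto the corresponding eigenvectors. Then $\operatorname{rank}\Pi\le k$ and $P^{1/2}(\mathrm{Id}-\Pi)P^{1/2}\preceq U$. The subgradient inequality gives
$$
f(P^{1/2}g)\le f\big(P^{1/2}(\mathrm{Id}-\Pi)g\big)+\big\langle P^{1/2}z(P^{1/2}g),\,\Pi g\big\rangle.
$$
Take expectations. By (F1), the first term contributes at most $w(U)$. By Cauchy–Schwarz and Lemma A.2(b), the second contributes at most $\sqrt{3\lambda^2k}=\tau\sqrt{6L}$. Therefore

$$
w(P)\le w_k(V)+\tau\sqrt{6L}.\tag{7}
$$

*Step 2: the effect of measurement.* By the construction of $P$, and since $V'\preceq V$,
$$
V'^{1/2}P^{-1}V'^{1/2}\preceq\mathrm{Id}+E,\qquad E=\frac1{\lambda^2}\sum_{u\text{ kept}}V'^{1/2}z(u)z(u)^TV'^{1/2}.
$$
Lemma A.2(c) gives $\operatorname{tr}E\le\tau^2/\lambda^2=k/(2L)$. So $E$ has at most $k/2$ eigenvalues above $1/L$, and the matrix on the left has at most $k/2$ eigenvalues above $1+1/L$.

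That matrix has the same eigenvalues as $P^{-1/2}V'P^{-1/2}$. Consequently $V'-(1+1/L)P$ has at most $k/2$ positive eigenvalues. Since $f(cu)\le cf(u)$ for $c\ge1$,
$$
w_{k/2}(V')\le w\big((1+1/L)P\big)\le\sqrt{1+1/L}\;w(P).
$$
Together with (7), this proves (6).

*Step 3: one phase.* The scales are fixed during a phase, and removing samples from the pool can only decrease $f$. We may therefore iterate (6) over the $L$ rounds. As $p/2^L<1$, the matrix $V^\bullet$ at the end of the phase satisfies
$$
w(V^\bullet)\le\sqrt e\,\big(\tau+L\tau\sqrt{6L}\big)\le6L^{3/2}\tau .
$$
Jensen's inequality for the Euclidean norm gives $\frac1n\sum_{i\in I_T}s_i^2\omega_i(V^\bullet)^2\le w(V^\bullet)^2$. By Lemma A.2(a),

$$
\frac1n\sum_{i\in I_T}\left(\frac{\omega_i(V^\bullet)}{\max\{1,\omega_i(V^\circ)\}}\right)^2\le144L^3\tau^2.\tag{8}
$$

*Step 4: all phases.* Fix $i\in I_T$, and let $\varrho_1,\dots,\varrho_{4L}$ be the ratios inside the parentheses in (8), one for each phase. We claim that
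$$
\min\{1,\omega_i(V_T)^2\}\le4\sum_h\varrho_h^2 .
$$
This is clear if some $\varrho_h>1/2$. Otherwise every phase halves a width above $1$, and keeps a width of at most $1$ below $1$. Initially $\omega_i(V_0)\le6p^{5/2}\le2^{3L}$, by Lemma A.1. The width is thus at most $1$ before the last phase, so $\omega_i(V_T)=\varrho_{4L}$, which proves the claim. Summing (8) over the phases completes the proof. ∎

#### A.1.4 The Error on the Final Pool

Put $\Delta=\hat\theta-\theta^*$ and $\psi_u(x)=\min\{1,\|u\|_x^2\}$.

**Lemma A.4.**
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1{|I_T|}\sum_{i\in I_T}\psi_\Delta(x^{(i)})\Big]=O\big(pL^9/m+p^2L^{10}\zeta^2\big).
$$

*Proof.* We work on $\mathcal E$ and condition on $\mathcal G$. By (1), for $i\in B_t$ the conditional mean of $a_i(u)$ is within $2\zeta\alpha_i(u)$ of $\langle\theta^*,z_i(u)\rangle$. Lemma A.2(d) then gives
$$
\mathbb E[\bar a_t\mid\mathcal G]=Z_t\theta^*+e_t,\qquad\|e_t\|_2^2\le12J\zeta^2 .
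$$
Since $V_T^{-1}=V_0^{-1}+\sum_tbZ_t^TS_t^{-1}Z_t$, formula (2) yields $\Delta=\beta+\nu$, where
$$
\beta=V_T\Big(\sum_tbZ_t^TS_t^{-1}e_t-V_0^{-1}\theta^*\Big),\qquad
\nu=\sum_t\sum_{i\in B_t}V_TZ_t^TS_t^{-1}\big(a_i-\mathbb E[a_i\mid\mathcal G]\big).
$$

*Bias.* By Cauchy–Schwarz and the formula for $V_T^{-1}$, every $v$ satisfies
$$
(v^TV_T^{-1}\beta)^2\le(v^TV_T^{-1}v)\Big(\sum_tb\,e_t^TS_t^{-1}e_t+\frac{\|\theta^*\|_2^2}{9p}\Big).
$$
Take $v=\beta$, and use $S_t\succeq\mathrm{Id}$ and $bT\le m/8$. This gives $\beta^TV_T^{-1}\beta\le1+2mJ\zeta^2$. By (F2), for every $x$,
$$
\|\beta\|_x^2\le2(1+2mJ\zeta^2)\,\omega_x(V_T)^2 .
$$

*Noise.* The terms of $\nu$ are conditionally independent and centered. Let $g_i$ be independent standard Gaussians. Symmetrization, followed by the comparison of random signs with Gaussians, gives
$$
\mathbb E\big[\|\nu\|_x^2\mid\mathcal G\big]\le2\pi\,\mathbb E\Big[\Big\|\sum_t\sum_{i\in B_t}g_iV_TZ_t^TS_t^{-1}a_i\Big\|_x^2\ \Big|\ \mathcal G\Big].
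$$
Given the labels as well, the sum on the right is Gaussian, with covariance at most
$$
\kappa\,V_T\Big(\sum_tbZ_t^TS_t^{-1}Z_t\Big)V_T\preceq\kappa V_T .
$$
By (F1) and (F2), $\mathbb E[\|\nu\|_x^2\mid\mathcal G]\le6\pi\,\mathbb E[\kappa\mid\mathcal G]\,\omega_x(V_T)^2$.

For $K\ge1$ and $a\ge0$, we have $\min\{1,Ka\}\le K\min\{1,a\}$. The two bounds therefore give
$$
\mathbb E[\psi_\Delta(x^{(i)})\mid\mathcal G]\le O\big(1+mJ\zeta^2+\mathbb E[\kappa\mid\mathcal G]\big)\min\{1,\omega_i(V_T)^2\}.
$$
Average over $I_T$, apply Lemma A.3, and use $\mathbb E[\kappa\mathbf 1_{\mathcal E}]=O(1)$. ∎

#### A.1.5 The Error at a New Input

On $\mathcal E$, comparing the objective in (2) with its value at zero gives $\|\hat\theta\|_2^2/(9p)\le3bTJ$. Hence $\|\Delta\|_2\le m^2$.

The set $I_T$ is chosen independently of the data, so its $N\ge n/2$ inputs are i.i.d. Let $\bar\psi_u$ be the average of $\psi_u$ over them, and let $\mu_u=\mathbb E\psi_u(X)$. Since $e^{-a}\le1-a/2$ on $[0,1]$, each fixed $u$ satisfies
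$$
\mathbb E\exp\big(N(\mu_u/2-\bar\psi_u)\big)\le1 .
$$
By Jensen's inequality, the expected maximum of $\mu_u-2\bar\psi_u$ over any finite set $\mathcal U$ is then at most $2\ln|\mathcal U|/N$.

The ball of radius $m^2$ has an $m^{-3}$-net of at most $(3m^5)^p$ points. By Lemma A.1, $\psi_u(x)$ is $4p^{3/2}$-Lipschitz in $u$. Therefore
$$
\mathbb E\sup_{\|u\|_2\le m^2}(\mu_u-2\bar\psi_u)=O(pL/m).
$$
The supremum is nonnegative, as $u=0$ shows. It follows that
$$
\mathbb E\mu_\Delta\le\mathbb P(\mathcal E^c)+2\,\mathbb E[\mathbf 1_{\mathcal E}\bar\psi_\Delta]+O(pL/m).
$$
Apply Lemmas A.2 and A.4, and add $p/(n+1)$ for uncovered inputs. This proves Theorem 4.1. ∎

### A.2 Proof of Corollary 4.2

By (3) and Jensen's inequality, the expected excess risk is at most $\sqrt{\delta_m}+2\zeta$. This is part 1.

For part 2, let $\mathrm{reg}(x)$ denote the left side of (3). If $0<\mathrm{reg}(x)\le t$, then $\mathrm{gap}(x)\le t$. Hence
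$$
\mathrm{reg}(x)\le t\,\mathbf 1\{\mathrm{gap}(x)\le t\}+\mathrm{reg}(x)^2/t .
$$
When $\zeta=0$, inequality (3) and Theorem 4.1 bound the expectation by $Mt^{1+\gamma}+\delta_m/t$. Take $t=\delta_m^{1/(2+\gamma)}$. ∎

### A.3 Proof of Theorem 4.3

**Part 1.** Take inputs $1,\dots,p$, outputs $\{0,1\}$, the zero-one loss, and $\phi(j,y)=ye_j$. Every distribution satisfies (1) with $\zeta=0$. The minimax excess risk of binary classification over all distributions on $p$ points is at least $c\min\{1,\sqrt{p/m}\}$ (Devroye et al., 1996, Chapter 14).

**A hidden output.** Parts 2 and 3 use a single input, and we identify outputs with their feature vectors. We allow the learner to evaluate or predict any vector, with loss $1$ if it is infeasible. Put
$$
\rho=\sqrt{2\ln(8q)/p}\le1/4 .
$$
Fix a finite $\frac12$-net $\mathcal N$ of the unit sphere, so that $\min_{y\in\mathcal N}\langle u,y\rangle\le-\|u\|_2/2$ for all $u$. Draw $v$ uniformly from the sphere, and set
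$$
y^\circ=\frac v{2\rho},\qquad\mathcal Y=\mathcal N\cup\{y^\circ\}.
$$
Inference breaks ties by a fixed order in which $y^\circ$ comes last.

Call a vector $u$ *aligned* if $|\langle u,v\rangle|>\rho\|u\|_2$. By the spherical cap bound, a fixed vector is aligned with probability at most $2e^{-p\rho^2/2}=1/(4q)$. If $u$ is not aligned, then $\langle u,y^\circ\rangle\ge-\|u\|_2/2$, so inference gives the same answer on $\mathcal Y$ as on $\mathcal N$.

For $0<\varepsilon\le1/2$, we use the parameters $\theta^*=\pm2\rho\varepsilon v$. They satisfy $\langle\theta^*,y^\circ\rangle=\pm\varepsilon$, and $|\langle\theta^*,y\rangle|\le\varepsilon/2$ for $y\in\mathcal N$.

**Part 2.** Take $\varepsilon=\min\{1/2,\zeta/(2\rho^2)\}$ and $\theta^*=-2\rho\varepsilon v$. Let the label be constant. Give aligned outputs the loss $\frac12+\langle\theta^*,y\rangle$, and all other outputs the loss $\frac12$. Assumption (1) holds because $2\rho^2\varepsilon\le\zeta$.

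Run the learner on the reference instance with output space $\mathcal N$ and constant loss $\frac12$. Its queries and its prediction are at most $q+1$ vectors, all independent of $v$. With probability at least $1/2$, none is aligned.

In that case the run on the actual instance is identical, and its prediction has loss at least $\frac12$. The output $y^\circ$ has loss $\frac12-\varepsilon$. Some $v$ therefore gives expected excess risk at least
$$
\frac\varepsilon2=\min\Big\{\frac14,\ \frac{p\zeta}{8\ln(8q)}\Big\}.
$$

**Part 3.** Take $\varepsilon=\min\{1/2,\ 1/(12\rho^2\sqrt m)\}$, a fair random sign $\sigma$, and $\theta^*=2\sigma\rho\varepsilon v$. The label is a sign $\xi$ with mean $4\sigma\rho^2\varepsilon$. Define
$$
\ell(y,\xi)=\begin{cases}\frac12+\langle\theta^*,y\rangle&\text{if }y\text{ is aligned},\\[2pt]\frac12+\xi\langle v,y\rangle/(2\rho)&\text{otherwise.}\end{cases}
$$
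This loss lies in $[0,1]$, and (1) holds with $\zeta=0$.

A non-adaptive learner selects its loss evaluations using inference answers only. By the argument in part 2, with probability at least $1/2$ it selects no aligned vector. This event is independent of $\sigma$ and of the labels. On this event, given $v$ and the learner's random draws, everything that the learner sees is a function of $\xi_1,\dots,\xi_m$ that does not depend on $\sigma$.

Let $\mu=4\rho^2\varepsilon\le1/(3\sqrt m)$. The two laws of the labels have Kullback–Leibler divergence
$$
m\mu\ln\frac{1+\mu}{1-\mu}\le3m\mu^2\le\frac13 .
$$
By Pinsker's inequality, every test for $\sigma$ errs with probability at least $1/4$.

Predicting $y^\circ$ when $\sigma=1$, or anything else when $\sigma=-1$, incurs excess risk at least $\varepsilon/2$. Some pair $(v,\sigma)$ therefore gives expected excess risk at least
$$
\frac\varepsilon{16}=\frac1{16}\min\Big\{\frac12,\ \frac p{24\sqrt m\,\ln(8q)}\Big\}.\qquad∎
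$$
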